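# Clusters of Near-Field and Far-Field Sources with Known Signals: the Exponent of the Angular Resolution Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise limits how finely a sensor array can locate closely spaced sources. For one Near-Field (NF) and one Far-Field (FF) source with known signals, Boyer, El Korso, Renaux and Marcos obtained an Angular Resolution Limit (ARL) proportional to the noise level $\sigma$. We determine how far this law extends when the signals can be chosen freely. We consider $K_F$ FF and $K_N$ NF sources in a known small cell, with $T$ snapshots, the Fresnel model and a worst-case criterion. With enough sensors, and outside exceptional ranges, the ARL has order $\sigma^{1/m}$, where $m$ depends on the signals.

If the NF sources stay at finite range, $m=1$ is attainable exactly when $K_F,K_N\le 2T$. For fixed $T\ge2$ and many sources, the smallest $m$ over all signals is then asymptotic to $\max(K_F,2K_N)/T$. If the NF sources may recede to the far field, the two costs add: $m\sim(K_F+2K_N)/T$ for fixed $T\ge2$ and almost all signals.

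## 1. Introduction

Boyer et al. [1] studied one NF and one FF source emitting known deterministic signals. By linearizing Smith's equation [2], which involves the Cramér-Rao Bound (CRB), they found an ARL of order $\sigma$. Known signals can often be designed, as pilots are. This raises two questions. How many sources can the linear law accommodate? What is the best law beyond that number?

The closest earlier work falls into three groups.

1. For $K$ FF sources with unknown amplitudes, the worst-case limit is $\sigma^{1/(2K-1)}$ with one snapshot [3, 4]. It is $\sigma^{1/K}$ with sufficiently diverse snapshots [5].
2. Relative phases change these exponents [6]. For unknown uniform phases, the average-case exponent is about $3K/2$ [7], and the analysis there also uses sources in quadrature.
3. Fresnel steering vectors are formally characteristic functions of Gaussians with imaginary variance. For $K$ Gaussians with known scalar weights, generic values of $2K$ moments leave finitely many solutions [8].

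None of these works optimizes over known signals or gives uniqueness for every mixed scene.

We first reduce the ARL to a moment problem, as is customary for clusters [3] and mixtures [9]. The Borsuk–Ulam theorem then settles the FF case exactly. Next, for arbitrary signals, we construct ambiguous scenes showing that an NF source asymptotically costs twice as much as an FF source, even though only directions are estimated. Finally, we prove that generic signals attain this cost when $T\ge2$.

## 2. Model setup

We use the model of [1] with $K=K_F+K_N\ge1$ sources. Source $j$ has a signal ${\bf s}_j\in\mathbb C^T\setminus\{0\}$, known in both amplitude and phase. Sensor $\ell\in[0:L-1]$ of a uniform linear array records
$${\bf y}_\ell=\bar{\bf y}_\ell+{\bf e}_\ell,\qquad \bar{\bf y}_\ell=\sum_{j=1}^K{\bf s}_j\,e^{i(\omega_j\ell+\phi_j\ell^2)}.$$
The noise is circular white Gaussian with variance $\sigma^2$. The electric parameter $\omega_j$ gives the direction, and $\phi_j$ is proportional to the inverse range. The sets $F$ and $N$ of FF and NF sources are known.

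The scene lies in the known cell
$$|\omega_j-\omega_0|\le\delta\ \text{ for all } j,\qquad \phi_j=0\ \ (j\in F),\qquad \phi_0\le\phi_j\le\phi_0+\delta^2\ \ (j\in N).$$
This is the shape of the resolution cell of an aperture of length $1/\delta$. If $\phi_0>0$, the NF sources stay at finite range, as in [1]. If $\phi_0=0$, they may recede to the far field. No minimum separation is imposed.

Fix $0<\kappa<1$. The cell is *resolved* if, for every scene in it, one estimator achieves $\max_j|\hat\omega_j-\omega_j|\le\kappa\delta$ with probability at least $0.9$. The ARL $\delta_\kappa(\sigma)$ is the infimum of the $\delta$ for which the cell is resolved. We study it as $\sigma\to0$, with everything else fixed.

## 3. Analytic ARL in the minimax sense

### 3.1. Reduction to moments

For $\theta=(\omega,\phi)$, write
$$a(\theta)=e^{i(\omega x+\phi x^2)}=\sum_{n\ge0}H_n(\theta)x^n .$$
The dilation $(\omega,\phi)\mapsto(\lambda\omega,\lambda^2\phi)$ multiplies $H_n$ by $\lambda^n$.

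For a set $J$ of sources, put $M_n^J=\sum_{j\in J}{\bf s}_jH_n(\theta_j)$. Here $\omega_j\in\mathbb R$, with $\phi_j=0$ on $F$ and $\phi_j\ge0$ on $N$. Let $m(J)\le\infty$ be the least $n$ such that $M^J_1,\dots,M^J_n$ determine $(\omega_j)_{j\in J}$. Define
$$m=\max\{m(F),m(N)\}\ \text{ if }\phi_0>0,\qquad m=m(F\cup N)\ \text{ if }\phi_0=0 .$$

**Proposition 1.** *For every $L$, every integer $1\le n\le m$ and all small enough $\kappa$, we have $\delta_\kappa(\sigma)\gtrsim\sigma^{1/n}$.*

*Suppose also that $m<\infty$, that $L\ge2m+1$, and that either $\phi_0=0$ or $e^{i\phi_0}$ avoids a finite set depending only on $m$. Then $\delta_\kappa(\sigma)\asymp\sigma^{1/m}$ for all small enough $\kappa$.*

*Proof.* In parameters rescaled to the unit cell,
$$\bar{\bf y}_\ell=e^{i\omega_0\ell}\sum_{q\ge0}(\delta\ell)^q\big(M_q^F+e^{i\phi_0\ell^2}M_q^N\big).\tag{1}$$
Take two scenes with different directions whose relevant moments agree below order $n$, and dilate them into the unit cell. Let $2\kappa$ be smaller than their largest difference of directions. By (1), their noise-free observations differ by $O(\delta^n)$, which is at most $\sigma$ when $\delta\le c\sigma^{1/n}$. Every test between them then has average error at least $\Pr\{\mathcal N(0,1)>1/\sqrt2\}>0.23$. So the cell is not resolved.

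Conversely, by compactness, scenes in the unit cell whose directions differ by at least $\kappa$ have their first $m$ relevant moments uniformly apart.

For $\phi_0>0$, consider the determinant of the columns $\ell^q$ and $\zeta^{\ell^2}\ell^q$, $1\le q\le m$, on the rows $1\le\ell\le2m$. It is a polynomial in $\zeta=e^{i\phi_0}$ whose leading coefficient is a product of two nonzero Vandermonde-type determinants. It therefore has finitely many roots. For $\phi_0=0$, only the independent columns $\ell^q$ are needed.

By (1), the observations of such scenes thus differ by at least $c\delta^m-O(\delta^{m+1})$. The least-squares fit over the cell is within $2\|{\bf e}\|$ of $\bar{\bf y}$. It resolves the cell for $\delta=C\sigma^{1/m}$, with $C$ large and $\sigma$ small. ∎

### 3.2. The exact far-field exponent

Put $m_0(K)=2\lceil K/2T\rceil-1$.

**Proposition 2.** *For all signals and all nonempty $J$, $m(J)\ge m_0(|J|)$. Suitable signals give equality if $J\subset F$ or if $|J|\le2T$.*

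*Proof.* Let $r=\lceil|J|/2T\rceil-1$, and set all $\phi_j=0$. The map
$$\boldsymbol\omega\mapsto\Big(\sum_{j\in J}{\bf s}_j\omega_j^{2h-1}\Big)_{1\le h\le r}\tag{2}$$
is odd, and its target has real dimension $2Tr<|J|$. By the Borsuk–Ulam theorem, it has a zero on the unit sphere. The scenes $\boldsymbol\omega$ and $-\boldsymbol\omega$ then share all moments up to order $2r$.

If $|J|\le2T$, choose signals that are linearly independent over $\mathbb R$. Then $M^J_1=i\sum_j{\bf s}_j\omega_j$ determines the directions.

If $J\subset F$, split $J$ into $2T$ groups of size at most $r+1$. Give group $g$ the signals ${\bf u}_g,2{\bf u}_g,4{\bf u}_g,\dots$, where $({\bf u}_g)$ is a real basis of $\mathbb C^T$. The first $2r+1$ moments give, for each group, the moments of orders $0,\dots,2r+1$ of a measure with at most $r+1$ atoms. A Vandermonde argument shows that they determine this measure. The binary expansions of its masses identify the sources. ∎

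### 3.3. Derivation of the near-field lower bound

#### 3.3.1. Adding sources at a larger scale

A zero of a smooth map is *regular* if the real differential is onto there. Every sufficiently $C^1$-close map has a regular zero nearby.

Fix a set of sources whose signals have complex span $E$ and real span $W$. In this subsection, all NF sources have $\phi_j>0$. We use two properties of its subsets.

- A subset *matches up to order $n$* if the map
$$\Delta_q=\sum_j{\bf s}_j\big(H_q(\theta_j)-H_q(\theta_j')\big),\qquad 1\le q\le n,$$
with target $iW\times E^{n-1}$, has a regular zero.
- A subset of NF sources *clears* a set $I$ of orders if the map
$$G_q=\sum_j{\bf s}_j\,dH_q(\theta_j)v_j,\qquad q\in I,$$
with target $E^I$, has a regular zero. Its variables are the $\theta_j$ and the velocities $v_j\in\mathbb R^2$.

Clearing is unaffected by a linear isomorphism of $E$, or by positive rescaling of individual signals.

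**Lemma 1.** *Suppose one set matches up to order $n\ge1$ and a disjoint set clears $n+1,\dots,n'$. Then their union matches up to order $n'$. The resulting scenes can be taken with different directions if the original ones had different directions, or if some $v_j$ has a nonzero $\omega$-component.*

*Proof.* Give each new source the two positions $\theta_j+\lambda^{-n-1/2}v_j$ and $\theta_j$, both dilated by $\lambda$. As $\lambda\to\infty$, the new sources add $\lambda^{q-n-1/2}(G_q+o(1))$ to $\Delta_q$, locally in $C^1$.

For $q\le n$, this contribution tends to zero. For $q>n$, divide the equation by $\lambda^{q-n-1/2}$, so that the old contribution tends to zero. The limit is the product of the two given maps, and its regular zero persists. The last assertion follows because the perturbed zero is close to it. ∎

#### 3.3.2. Two orders per source

**Lemma 2.** *(a) NF sources whose signals form a basis of $E$ clear any single order $n\ge2$.*

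*(b) For all $d,B\ge1$, there are $\xi>0$ and $k_0$ with the following property. Suppose $d(B+1)$ NF signals in $\mathbb C^d$ consist of $B+1$ vectors within $\xi$ of each coordinate vector. Then, for every $k\ge k_0$, they clear the orders $2k,\dots,2k+2B-1$, with velocities whose $\omega$-components are nonzero.*

*Proof.* (a) We have $dH_n(\theta)(b,c)=i(bH_{n-1}+cH_{n-2})$. The ratio $H_{n-1}/H_{n-2}$ equals $i/(n-1)$ at $(1,0)$, so it is non-real nearby. Take all $\theta_j$ there and all $v_j=0$. This is a regular zero.

(b) *The limiting map.* Put $\eta=e^{i\pi/4}$ and use coordinates $(t,\phi)$ with $\omega=t\sqrt{\phi/k}$. For $h=k+p$, $0\le p<B$ and $u\in\{0,1\}$, expanding the exponential gives
$$H_{2h+u}=c_{k,h,u}\,\phi^{h+u/2}\sum_{r=0}^h\frac{(\eta t)^{2r+u}}{(2r+u)!}\,\frac{h!}{(h-r)!\,k^r},\qquad c_{k,h,u}\ne0 .$$
The last fraction tends to $1$ as $k\to\infty$, and is at most $2^r$ for $k\ge B$. The sum therefore tends to $\cosh\eta t$ or $\sinh\eta t$, locally uniformly with all derivatives.

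Write the velocity as $v=\phi^{-k}\big(\beta\,\partial_t+\frac ck\phi\,\partial_\phi\big)$, and set
$$A=\tfrac12(c+\beta\eta)e^{\eta t},\quad \mu=\frac{c-\beta\eta}{c+\beta\eta}e^{-2\eta t},\quad \gamma=A(1+\mu),\quad z=\sqrt\phi\,\frac{1-\mu}{1+\mu}.$$
After division by $c_{k,h,u}$, the quantities $dH_{2h}v$ and $dH_{2h+1}v$ converge locally in $C^1$ to
$$\phi^p(c\cosh\eta t+\beta\eta\sinh\eta t)=\gamma\phi^p,\qquad \phi^{p+1/2}(c\sinh\eta t+\beta\eta\cosh\eta t)=\gamma z\phi^p .$$
As $k\to\infty$ and $\xi\to0$, the system splits into $d$ copies of
$$\sum_{j=1}^{B+1}\gamma_j\phi_j^p=0,\qquad\sum_{j=1}^{B+1}\gamma_j(z_j-1)\phi_j^p=0\qquad(0\le p<B).\tag{3}$$
It suffices to find a regular zero of (3) with $t_j>0$ and $\beta_jc_j>0$. Indeed, the $\omega$-component of $v$ is $\phi^{-k}\sqrt{\phi/k}\,(\beta+ct/2k)$.

*A zero.* Take $\beta_j=c_j\ne0$ and $t_j=\sqrt2\,\pi(j+\frac14)$. Then
$$\mu_j=-\tan(\pi/8)\,e^{-2\pi(j+1/4)}\in(-1,0).$$
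The numbers $\phi_j=(1+\mu_j)^2/(1-\mu_j)^2$ are distinct and give $z_j=1$. Also, $\gamma_j$ is a nonzero real multiple of $c_je^{3\pi i/8}$. Choose $c_j$ so that
$$\gamma_j=e^{3\pi i/8}g_j,\qquad g_j=\prod_{j'\ne j}(\phi_j-\phi_{j'})^{-1}.$$
Then (3) holds, because a divided difference on $B+1$ nodes annihilates polynomials of degree below $B$.

*Local coordinates.* We claim that $(\gamma,z)\in\mathbb C^2$ are local coordinates at these points. Write $c+\beta\eta=Re^{i\alpha}$. The arguments of $\gamma$ and $z$ depend only on $(\alpha,t)$. For fixed $(\alpha,t)$, their moduli are proportional to $R$ and $\sqrt\phi$ respectively.

Since $\mu\in(-1,0)$, the form $d\arg z$ is a nonzero multiple of $d\arg\mu$, and $d\arg\gamma-d\arg A$ is a multiple of $d\arg\mu$. So it suffices that $d\arg A$ and $d\arg(A^2\mu)$ be independent. The first equals $d\alpha+dt/\sqrt2$. The second is a nonzero multiple of $d\alpha$, because $4A^2\mu=c^2-i\beta^2$ and $c\beta\neq0$. This proves the claim. Scaling $(c,\beta)$ shows that, in these coordinates, $\phi$ does not depend on $|\gamma|$.

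*Regularity.* The second block of (3) has differential $\sum_j\gamma_j\phi_j^p\,dz_j$, which is onto $\mathbb C^B$. Now keep all $dz_j=0$, and multiply the first block by $e^{-3\pi i/8}$. The imaginary part of its differential is $\sum_jg_j\phi_j^p\,d\arg\gamma_j$, which is onto $\mathbb R^B$. Varying the $|\gamma_j|$ then adjusts the real part freely without changing the imaginary part. ∎

#### 3.3.3. Grouping arbitrary signals

We need constants that do not depend on the signals. For this we use radial isotropic position, an idea of Barthe and Forster [10].

**Lemma 3.** *Given $T,B$ and $\varepsilon,\xi\in(0,1)$, there is a constant $C$ with the following property. Let the nonempty set $J\subset N$ maximize $|J|/d$, where $d$ is the dimension of the span $E$ of its signals. Then $J$ contains at least*
$$\frac{(1-\varepsilon)K_N}{T(B+1)}-C$$
*disjoint groups, each of the form in Lemma 2(b) after an isomorphism $E\to\mathbb C^d$ and positive rescalings.*

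*Proof.* Put $n=|J|$, so that $n/d\ge K_N/T$. A subspace of dimension $d'$ contains at most $nd'/d$ of the signals.

The Rado–Horn theorem [11] states that a finite family of vectors splits into $n$ independent sets if every subfamily has size at most $n$ times its rank. Hence the family obtained by repeating each signal $d$ times splits into $n$ bases. By Hadamard's inequality, $f(g)=\sum_j\log\|g{\bf s}_j\|$ is bounded below on $SL_d(\mathbb C)$.

Put ${\bf u}_j=g{\bf s}_j/\|g{\bf s}_j\|$. For a traceless Hermitian $Y$ of norm at most $1$, the function $\tau\mapsto f(e^{\tau Y}g)$ has derivative $\operatorname{tr}(Y\sum_j{\bf u}_j{\bf u}_j^H)$ at $0$. Its second derivative is at most $2n$ everywhere. The first derivative must therefore tend to zero along a minimizing sequence. A subsequence gives limiting unit vectors with
$$\sum_j{\bf u}_j{\bf u}_j^H=(n/d)\,{\bf I}.$$
The desired property of a group is open, so it suffices to group these limiting vectors.

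Give each $d$-subset $I$ the weight $(d/n)^{d-1}|\det{\bf u}_I|^2$. By the Cauchy–Binet formula, the total weight is $n/d$. The subsets containing a given $j$ have total weight
$$(d/n)^{d-1}\big[(n/d)^d-\det\big((n/d){\bf I}-{\bf u}_j{\bf u}_j^H\big)\big]=1 .$$
Call $I$ good if $|\det{\bf u}_I|^2\ge\varepsilon e^{-d}$. Since $\binom nd\le(en/d)^d$, the good subsets have total weight at least $(1-\varepsilon)n/d$.

For good $I$, the norm of ${\bf u}_I^{-1}$ is at most a constant $C_1(\varepsilon,T)$. Cut the unit sphere into finitely many pieces of diameter less than $\xi/C_1$. The *type* of $I$ is the multiset of pieces containing its vectors.

If the good subsets of a type have total weight $x$, select $\lfloor x/(B+1)\rfloor$ groups, each made of $B+1$ subsets of that type. All selections can be made disjoint. Indeed, each vector carries weight $1$, so the demand on a piece never exceeds its number of vectors. Applying ${\bf u}_I^{-1}$, for a good $I$ of the same type, puts a group in the required form. Rounding loses at most one group per type. ∎

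#### 3.3.4. The lower bounds

**Proposition 3.** *For every $T\ge1$ and $\varepsilon>0$, there is $C=C(\varepsilon,T)$ such that*
$$m(N)\ge(2-\varepsilon)K_N/T-C\quad\text{for all signals},$$
$$m(F\cup N)\ge\big(K_F+(2-\varepsilon)K_N\big)/T-C\quad\text{for almost all signals}.$$

*Proof.* Fix $B$. Take $\xi$ and $k_0$ valid in Lemma 2 for all $d\le T$, with $\xi$ so small that every group contains a basis. Apply Lemma 3.

At most $2T$ signals of $J$ form a real basis of $W$, and these match up to order $1$. Discard the groups that meet them. By Lemmas 1 and 2(a), at most $2k_0$ groups bring the order to $2k_0-1$. By Lemmas 1 and 2(b), each remaining group adds $2B$ orders and makes the directions differ. Hence
$$m(N)\ge\frac{2B(1-\varepsilon)K_N}{(B+1)T}-C.$$
If no group remains, this holds after enlarging $C$. Taking $B$ large and renaming $\varepsilon$ proves the first bound.

For the second bound, let $r=\lceil K_F/2T\rceil-1$. If $r\le0$, the first bound suffices. Otherwise, take a nonzero zero $\boldsymbol\omega$ of (2) with $J=F$. For almost all signals it has at least $r$ distinct nonzero moduli. If it had fewer, a Vandermonde argument would give a vanishing signed sum of signals.

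On the vectors with a fixed support and at least $r$ such moduli, (2) is a submersion in the signals. By the parametric Sard theorem, for almost all signals, its zeros are regular in the $\omega_j$ of the support. So the vectors $({\bf s}_j\omega_j^{2h-2})_{h\le r}$ with $\omega_j\ne0$ span $(\mathbb C^T)^r$ over $\mathbb R$. At the pair $(\boldsymbol\omega,-\boldsymbol\omega)$,
$$d\Delta_{2h-1}\propto\sum_j{\bf s}_j\omega_j^{2h-2}(d\omega_j-d\omega_j'),\qquad d\Delta_{2h}\propto\sum_j{\bf s}_j\omega_j^{2h-1}(d\omega_j+d\omega_j').$$
Thus $F$ matches up to order $2r\ge K_F/T-2$, with $E=W=\mathbb C^T$.

If $K_N\le T$, we are done. Otherwise, for almost all signals, the set $J$ of Lemma 3 spans $\mathbb C^T$. At most $2k_0$ groups bring the order to an odd number that is at least $\max(2r,2k_0-1)$. Each further group adds $2B$ orders, as before. ∎

### 3.4. Derivation of the upper bound

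A plain count of equations does not suffice, because special families of scenes, such as mirror pairs, satisfy many equations automatically. We show that these families have correspondingly few parameters.

Fix $n\ge2$, work modulo $x^{n+1}$, and allow $\theta\in\mathbb C^2$. A *chord* is $D(\theta,\theta')=a(\theta)-a(\theta')$ with $\theta\neq\theta'$. It is nonzero since $n\ge2$. Let $U$ be a space of dimension $\rho\ge1$ spanned by chords, and put
$$X=\{(\theta,\theta'):\theta\ne\theta',\ D(\theta,\theta')\in U\}.$$
Let $f$ be the least transcendence degree over $\mathbb Q$ of a field over which $U$ is defined. All fields of definition are taken to contain $i$.

#### 3.4.1. Curves of chords

Consider a nonconstant holomorphic curve $(\theta(\tau),\theta'(\tau))$ in $X$. Put $e=2$ if $\phi$ varies, $e=1$ if only $\omega$ varies, and $e=0$ otherwise. Define $e'$ likewise. The *weight* of the curve is $w=e+e'\in\{1,2,3,4\}$.

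**Lemma 4.** *If $X$ contains a curve of weight $w$, then*
$$\rho\ge\frac{n-1}w,\qquad f\le4\rho-\frac{4(n-1)}w+5 .$$

*Proof.* By symmetry, assume $e\ge1$. The *leading coordinate* of $\theta$ is $\phi$ if $e=2$ and $\omega$ if $e=1$, and similarly for $\theta'$. Choose the base point so that each leading coordinate has nonzero derivative. Take $\tau$ to be the increment of the leading coordinate of $\theta$.

The Taylor coefficients $D_k=[\tau^k]D$ lie in $U$. Let $D_r$ be the first that depends on its predecessors, so that $1\le r\le\rho$. Then a functional $\Lambda=\sum_{k\le r}l_k[\tau^k]$ with $l_r=1$ satisfies
$$\Lambda D=Pa-P'a'\equiv0\pmod{x^{n+1}}.\tag{4}$$
Here $a=a(\theta(0))$ and $a'=a(\theta'(0))$, while $P,P'$ are polynomials with $\deg P=er$ and $\deg P'\le e'r$.

*The relation has few parameters.* For any nonzero pair of polynomials of degrees at most $er$ and $e'r$, the function $Pa-P'a'$ vanishes at $0$ to order at most $wr+2$. This is clear if one polynomial is zero. Otherwise, the Wronskian of $Pa$ and $P'a'$ is $aa'$ times a polynomial of degree at most $wr+1$. That polynomial is nonzero because $a/a'$ is not rational.

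The solutions of (4) within these degree bounds therefore form a space of dimension at most $wr+2-n$. In particular $r\ge(n-1)/w$. Moreover, the field $\mathbb F$ generated by $i,\theta(0),\theta'(0)$ and the coefficients of $P,P'$ has transcendence degree at most $wr+6-n$.

*The relation determines the curve up to order $r$.* If $e=1$, then $P=\sum_k l_k(ix)^k/k!$, which gives the $l_k$. If $e=2$, write $\omega(\tau)-\omega(0)=\sum_hb_h\tau^h$. Then
$$P=\Lambda\exp\Big(i\tau x^2+ix\sum_hb_h\tau^h\Big).$$
The monomial $l_kb_{h_1}\cdots b_{h_p}$ occurs in degree $2k-\sum_u(2h_u-1)$. Reading the coefficients of $x^{2r-1},\dots,x^0$ thus gives, successively,
$$b_1,\ l_{r-1},\ b_2,\ l_{r-2},\ \dots,\ b_r,\ l_0 .$$
Each appears linearly, with a nonzero constant coefficient, when it is first met. So all of them lie in $\mathbb F$.

If $e'\ge1$, let $\tau'=\sum_hu_h\tau^h$ be the increment of the leading coordinate of $\theta'$. Then $\Lambda=\sum_{k\le r}l_k'[\tau'^k]$, with $l_k'=\Lambda(\tau'^k)$ and $l_r'=u_1^r\ne0$. The same argument applied to $P'$ gives the $l_k'$ and the expansion of $\theta'$ in $\tau'$ up to order $r$. For $1\le h<r$,
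$$l'_{r-h}=(r-h)u_1^{r-h-1}u_{h+1}+\text{a polynomial in }u_1,\dots,u_h\text{ and the }l_k .$$
Hence $u_1,\dots,u_r$ are algebraic over $\mathbb F$.

In all cases, $D_0,\dots,D_{r-1}$ are defined over an algebraic extension of $\mathbb F$. Complete them to a basis of $U$ with $\rho-r$ chords, each having four parameters. Then
$$f\le wr+6-n+4(\rho-r).$$
Using $w\le4$ and $r\ge(n-1)/w$ gives the stated bound. ∎

#### 3.4.2. Larger families of chords

**Lemma 5.** *If $\dim X\ge2$ and $\rho<n-3$, then $\dim X=2$ and $X$ contains a curve of weight at most $2$.*

*Proof.* Work on a smooth open piece of top dimension, on which the projections $\pi,\pi'$ to $\theta,\theta'$ have constant ranks.

We first exclude the following situation: $\pi$ has rank $2$, and $Qa(\theta)\in U$ throughout the piece, where $Q\not\equiv0$ is a polynomial in $x$ of degree $q\le4$ with holomorphic coefficients. Differentiate repeatedly along a lift of $\partial_\omega$. At a point where $\deg Q=q$, this gives elements $Q_ka(\theta)\in U$ with $\deg Q_k=q+k$. Those with $q+k\le n$ are independent modulo $x^{n+1}$. So $\rho\ge n-3$, a contradiction. The same argument applies to $\pi'$.

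If both ranks are at most $1$, then $\dim X=2$, and a fibre of $\pi'$ is a curve of weight at most $2$.

Otherwise, by symmetry, $\pi$ has rank $2$. If $d\pi'$ had a kernel, differentiating $D$ along it would give the excluded situation. So $\dim X=2$, and $\theta'$ is a locally invertible function of $\theta$.

The operator $\partial_\phi+i\partial_\omega^2$ annihilates $a(\theta)$. Applied to $D$, it gives $Qa(\theta')\in U$ with $\deg Q\le4$, so $Q\equiv0$. The coefficient of $x^4$ in $Q$ is a nonzero constant times $(\partial\phi'/\partial\omega)^2$. Thus $\phi'$ is constant on the curves where $\phi$ is constant, and these curves have weight at most $2$. ∎

#### 3.4.3. The parameter count

**Proposition 4.** *Let $T\ge2$, and let the real and imaginary parts of the signal entries be algebraically independent over $\mathbb Q$, as holds for almost all signals. Then, for every $J$,*
$$m(J)\le K^*/T+7,\qquad K^*=|J\cap F|+2|J\cap N| .$$

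*Proof.* Suppose two distinct real scenes share their moments up to order $n\ge2$. We show that $n\le K^*/T+6$.

Discard the sources with $\theta_j=\theta_j'$, which cannot increase $K^*$. The remaining chords satisfy $\sum_j{\bf s}_jD_j\equiv0$. Multiplying by a common factor $e^{i\omega x}$, we may assume that the first remaining source has $\omega_1=0$.

Let $U$ be the span of the $D_j$, and let $\nu$ be the transcendence degree of the real field generated by the two scenes. Each snapshot obeys $\rho$ independent complex linear equations, whose coefficients have real and imaginary parts in this field. Algebraic independence of the signals therefore gives
$$2T\rho\le\nu\le2K^*.\tag{5}$$
Let $X_0$ be the part of $X$ where $\phi=\phi'=0$, with $\dim X_0=0$ if it is empty. Adjoining the sources one at a time to a field of definition of $U$ gives
$$\nu\le f+|J\cap N|\dim X+|J\cap F|\dim X_0 .\tag{6}$$

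If $\dim X=0$, choose a basis of $U$ among the $D_j$ that includes $D_1$. Since $\omega_1=0$, we get $\nu\le f\le4\rho-1$, which contradicts (5). If $\rho\ge n-3$, then (5) gives $n\le K^*/T+3$.

In the remaining case, let $w$ be the least weight of a curve in $X$. Lemma 4 and $\rho<n-3$ give $w\ge2$. Lemma 5 gives $\dim X\le4/w$. Also $\dim X_0\le2/w$, because a curve in $X_0$ has weight at most $2$, and a surface in $X_0$ would contain a curve of weight $1$. By (5), (6) and Lemma 4,
$$(2T-4)\rho+\frac{4(n-1)}w\le\frac{2K^*}w+5 .$$
Since $T\ge2$ and $\rho\ge(n-1)/w$, this gives $n-1\le K^*/T+5w/2T\le K^*/T+5$. ∎

### 3.5. Expression of the exponent

When $\phi_0>0$, the FF and NF signals can be chosen separately. Propositions 2, 3 and 4 therefore give the following result.

**Theorem.** *Let $m_0(K)=2\lceil K/2T\rceil-1$. For each $\varepsilon>0$, there is $C=C(\varepsilon,T)$ such that the following statements hold in the model of Section 2.*

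1. *If $\phi_0>0$, every choice of signals has*
$$m\ge\max\{m_0(K_F),\ m_0(K_N),\ (2-\varepsilon)K_N/T-C\}.$$
2. *If $\phi_0>0$ and $K_N\le2T$, some signals have $m=\max\{1,m_0(K_F)\}$. If $\phi_0>0$ and $T\ge2$, some signals have*
$$m\le\max\{m_0(K_F),\ 2K_N/T+7\}.$$
3. *If $\phi_0=0$ and $T\ge2$, almost all signals have*
$$\frac{K_F+(2-\varepsilon)K_N}T-C\le m\le\frac{K_F+2K_N}T+7 .$$

*For small enough $\kappa$, the lower bounds on $m$ give lower bounds on the ARL for any number of sensors. Under the array conditions of Proposition 1, the ARL has order $\sigma^{1/m}$.*

## 4. Numerical illustrations

Take $T=100$, as in [1], and a non-exceptional $\phi_0>0$. With well-chosen signals, the linear law extends from two sources to 200 FF and 200 NF sources, even on three sensors. One more source of either kind forces an ARL of order at least $\sigma^{1/3}$, for all signals and any fixed number of sensors.

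Beyond this threshold, Smith's equation can give the wrong order for the limit defined in Section 2. Take $L=10$, $T=1$, and three FF sources with signals $(1,2,i)$ and directions $(\delta,-\delta/2,0)$. These signals are optimal, with $m=3$. Put $L_r=\sum_\ell\ell^r$. A first-order expansion of the Jacobian gives
$$\mathrm{CRB}(\omega_1-\omega_2)\sim\frac{\sigma^2}{2\delta^2(L_4-L_3^2/L_2)}.$$
Equating this to $(3\delta/2)^2$ yields $\delta\approx0.124\,\sigma^{1/2}$.

However, the mirror scene differs at sensor $\ell$ by only
$$2\,|\sin\delta\ell-2\sin(\delta\ell/2)|\le\delta^3\ell^3/4,$$
and hence by less than $248\,\delta^3$ in norm. For $\delta\le0.159\,\sigma^{1/3}$, every rule for deciding which of the first two sources lies on the left has average error above $0.23$ over the two scenes. At $\sigma=10^{-6}$, this threshold is more than twelve times Smith's value.

## 5. Conclusion

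We have determined how far the linear ARL of [1] extends for clustered sources with known signals. At finite range, it is attainable for at most $2T$ sources of each kind. For fixed $T\ge2$, the best exponent then grows like $\max(K_F,2K_N)/T$. When the NF sources can merge with the FF ones, the exponent of almost all signals grows like $(K_F+2K_N)/T$.

Two cases remain open. For $T=1$ and more than two NF sources, we have proved lower bounds only. For $\phi_0=0$, we do not know whether exceptional signals can beat the generic exponent to leading order.
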